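# The Possible Limits of a Multivalued Proximal Point Algorithm: Path Connected, but Not Always Borel

Claude

*Autonomous unpublished manuscript*

In this paper, the set of all limits that the proximal point algorithm of Weng, Wu, and Chao can reach from one starting point is studied under the hypotheses of their convergence theorem. In every complete CAT(0) space, this set is analytic and path connected. A nonempty locally star-shaped subset of a separable Hilbert space is isometric to such a set if and only if it is analytic and has finite inner diameter. In particular, for a segment-valued nonexpansive mapping of $\ell_2$, the possible limits can form an open disc or a non-Borel planar set. If every run converges strongly, the set is a Peano continuum, and an arc in $\mathbb R^m$ occurs in this way exactly when it is rectifiable.

## 1. Introduction

A procedure that leaves us a choice at every step has many possible results. It is useful to know that all of them are acceptable. One would also like to know which results can be reached, and whether there is a best one among them.

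Let $(X,d)$ be a complete CAT(0) space, let $D\subseteq X$ be nonempty, closed, and convex, and let $f:D\to(-\infty,\infty]$ be proper, convex, and lower semicontinuous. The proximal point algorithm [1] seeks a minimizer of $f$ by iterating the resolvents
$$J_\lambda x=\operatorname*{argmin}_{y\in D}\Big[f(y)+\frac1{2\lambda}d^2(y,x)\Big].$$
Bačák [2] proved its Δ-convergence, which in Hilbert space means weak convergence. Strong convergence can fail, both for this algorithm [3] and for averaged iterations of a nonexpansive mapping [4].

Following Suantai and Phuengrattana [5], Weng, Wu, and Chao [6] combined the resolvent with a nonexpansive mapping $T$ and a multivalued nonexpansive mapping $S$:
$$w_n=J_{\lambda_n}x_n,\qquad p_n\in Sw_n,\qquad x_{n+1}=\alpha_nx_n\oplus\beta_np_n\oplus\gamma_nTp_n.\tag{1}$$
Under the hypotheses in Definition 1 below, $\{x_n\}$ Δ-converges to a point of $\Omega=F(T)\cap F(S)\cap\operatorname{argmin}f$, however the $p_n$ are chosen. Let $L(x_1)$ be the set of limits obtained from $x_1$ when the data and parameters are fixed and only these choices vary.

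We know of no earlier description of $L(x_1)$. The examples in [3, 4], and the recent one of Bauschke and Tung [7], concern a single orbit. Generic convergence of successive approximations with compact convex values is studied in [8]. An analogous question for differential equations, at a finite time, is Pugh's problem of funnel sections [9].

Each choice in (1) is made from a compact convex set, so one might expect the limit to depend continuously on the choices and $L(x_1)$ to be a continuum. This article shows how much of that expectation survives. Path connectedness always holds (Theorem 1), and continuity and compactness hold when all runs converge strongly (Theorem 2). Otherwise $L(x_1)$ can be any nonempty bounded analytic star-shaped set in Hilbert space (Theorem 3). Together with a second construction (Theorem 4), these results give the two characterizations stated in the abstract.

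## 2. Preliminaries

Let $KC(D)$ be the family of nonempty compact convex subsets of $D$, with the Pompeiu–Hausdorff distance $H$. The combination in (1) is an iterated geodesic combination. Resolvents and the metric projections $P_K$ onto closed convex sets are nonexpansive; see [10].

**Definition 1** (see [6]). The data of (1) are *admissible* if:

(i) $T:D\to D$ and $S:D\to KC(D)$ are nonexpansive;

(ii) $\Omega\ne\emptyset$, and $Sp=\{p\}$ for $p\in\Omega$;

(iii) $\alpha_n+\beta_n+\gamma_n=1$, and $\alpha_n,\beta_n,\gamma_n,\lambda_n$ have a positive lower bound.

A *run* from $x_1$ is a sequence $\mathbf p=(p_n)$ allowed by (1). The set $\mathcal R$ of runs carries the product topology.

**Definition 2.** A nonempty set is *analytic* if it is a continuous image of $\mathbb N^{\mathbb N}$, and a *Peano continuum* if it is a continuous image of $[0,1]$. The *inner distance* between two points of $A$ is the infimum of the lengths of the curves joining them in $A$. Its supremum is the *inner diameter* of $A$.

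A subset of a Hilbert space is *star-shaped* if it contains all segments from some fixed point of the set to its other points. It is *locally star-shaped* if each point has a star-shaped relative neighborhood. Open sets, star-shaped sets, and polyhedra are examples.

**Lemma 1** (see [6, Theorem 2]). *For admissible data, the iterates of each run $\mathbf p$ Δ-converge to a point $\Phi(\mathbf p)\in\Omega$.*

Thus $L(x_1)=\Phi(\mathcal R)$.

**Lemma 2** (see [11, 12]). *An $r$-Lipschitz mapping from $[0,1]$ to the nonempty compact subsets of a metric space has an $r$-Lipschitz selection through any prescribed point of its value at $0$.*

**Lemma 3** (see [13, 14]).

*(i) A pointwise limit of continuous mappings from a nonempty compact metric space to a Polish space has a point of continuity, and its range is analytic.*

*(ii) If a continuous mapping from $[0,1]^k$ to a compact metric space $Y$ sends each pair of opposite faces to disjoint sets, then the covering dimension of $Y$ is at least $k$.*

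For two sequences generated by (1), convexity of the metric gives
$$H(Sw_n,Sw_n')\le d(x_n,x_n'),\qquad d(x_{n+1},x_{n+1}')\le\alpha_nd(x_n,x_n')+(1-\alpha_n)d(p_n,p_n').\tag{2}$$
Comparison with the constant sequence at $p\in\Omega$ shows that $d(x_n,p)$ is nonincreasing and that
$$\operatorname{diam}Sw_n\le r:=2\operatorname{dist}(x_1,\Omega).\tag{3}$$

The set $\Omega$ is closed. It is also convex: if $x\in[p,p']$ with $p,p'\in\Omega$, each $y\in Sx\cup\{Tx\}$ satisfies $d(y,p)\le d(x,p)$ and $d(y,p')\le d(x,p')$, so $y=x$.

**Lemma 4** (compare [10, 15]). *For each run, $P_\Omega x_n\to\Phi(\mathbf p)$ strongly.*

*Proof.* Put $\pi_n=P_\Omega x_n$ and $r_n=d(x_n,\pi_n)$. For $m\ge n$, the projection inequality gives
$$d^2(\pi_m,\pi_n)\le d^2(x_m,\pi_n)-r_m^2\le r_n^2-r_m^2.$$
Hence $\pi_n$ converges to some $\pi$, and $\lim d(x_n,\pi)=\lim r_n\le\lim d(x_n,\Phi(\mathbf p))$. Uniqueness of the asymptotic center gives $\pi=\Phi(\mathbf p)$. □

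## 3. Main Results

**Theorem 1.** *For admissible data in a complete CAT(0) space, the set $L=L(x_1)$ has the following properties:*

*(i) $L$ is nonempty, bounded, and analytic;*

*(ii) there are $o\in L$ and a function $\varepsilon(t)\to0$, as $t\to\infty$, such that every point of $L$ starts an $r$-Lipschitz curve $\Gamma:[0,\infty)\to L$ with $d(\Gamma(t),o)\le\varepsilon(t)$.*

*In particular, $L$ is path connected.*

*Proof.* (i) By induction, the possible values of $p_n$ form a compact set $K_n$. The set $\mathcal R$ is closed in $\prod K_n$, so it is compact and metrizable. Each $P_\Omega x_n$ is a continuous function on $\mathcal R$, and all their ranges lie in one closed separable subset of $X$. Lemmas 3(i) and 4 show that $L$ is analytic. It is bounded because the iterates are uniformly bounded.

(ii) Let $\mathbf q$ be a continuity point of $\Phi$, and put $o=\Phi(\mathbf q)$. Let $L_n$ be the set of limits of the runs whose first $n$ entries agree with those of $\mathbf q$. Then $o\in L_n$ and $\operatorname{diam}L_n\to0$.

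Take such a run $\mathbf p$. Let $p_{n+1}(t)$, $0\le t\le1$, be the geodesic from $p_{n+1}$ to $q_{n+1}$. It lies in $Sw_{n+1}$ and is $r$-Lipschitz by (3). Using (2) and Lemma 2, choose successively, for $i>n+1$, $r$-Lipschitz selections $p_i(t)\in Sw_i(t)$ with $p_i(0)=p_i$.

All the iterates $x_i(t)$ are then $r$-Lipschitz in $t$. By Lemma 4, $t\mapsto\Phi(\mathbf p(t))$ is an $r$-Lipschitz curve in $L_n$ from $\Phi(\mathbf p)$ to a point of $L_{n+1}$. Concatenating such curves for $n=0,1,\dots$ proves (ii). □

**Theorem 2.** *Suppose that the data are admissible and every run from $x_1$ converges strongly, as happens when $X$ is locally compact. Then:*

*(i) $\Phi$ is continuous and $L=L(x_1)$ is a Peano continuum;*

*(ii) if $L$ has finite covering dimension, it has finite inner diameter.*

*Proof.* (i) By Dini's theorem, $\operatorname{dist}(x_n,\Omega)\to0$ uniformly on $\mathcal R$. Since $d(x_n,\Phi(\mathbf p))\le2\operatorname{dist}(x_n,\Omega)$, the mapping $\Phi$ is continuous.

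Define $\Pi:X^{\mathbb N}\to\mathcal R$ by sending $(c_n)$ to the run with $p_n=P_{Sw_n}c_n$. The nearest point in a compact convex set depends continuously on the point and the set, so $\Pi$ is a continuous retraction. Each $K_n$ lies in a Peano continuum $C_n$: map the Cantor set onto $K_n$ and fill the gaps with geodesics. Hence $L=\Phi\Pi(\prod C_n)$ is a continuous image of the Hilbert cube, and so of $[0,1]$.

(ii) Let $d_\varepsilon$ be the metric on $L$ given by the infimal length of a finite chain with steps at most $\varepsilon$. If these metrics are uniformly bounded, compactness and the Arzelà–Ascoli argument give curves of uniformly bounded length. Suppose that they are not.

We first claim that, for each run $\mathbf p$, each $n$, and each $\varepsilon>0$, there is a continuous $\Sigma:\mathcal R\to\mathcal R$ that preserves the first $n$ entries and satisfies
$$d_\varepsilon(\Phi(\Sigma\mathbf q),\Phi(\mathbf p))\le nr\qquad(\mathbf q\in\mathcal R).\tag{4}$$
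Start with $\mathbf p$. For $j=1,\dots,n$, move the $j$th entry of the current run to $q_j$ along a geodesic in $N>r/\varepsilon$ equal steps, applying $\Pi$ after each step. By (2), one step moves every iterate, and hence the limit, by at most $r/N$. All these operations are continuous in $\mathbf q$, which proves the claim.

Now let $G:[0,1]^k\to\mathcal R$ be continuous, and suppose that $\Phi G$ sends opposite faces to disjoint sets. For $k=0$ there is no condition. By uniform continuity of $\Phi$, there is $n$ such that these sets remain disjoint under arbitrary changes of the runs after their $n$th entries.

Choose $\varepsilon$ and two runs whose limits have $d_\varepsilon$-distance greater than $2nr$. Let $\Sigma_0,\Sigma_1$ be the corresponding mappings, and put
$$G'(u,t)=\Pi\big((1-t)\Sigma_0G(u)\oplus t\Sigma_1G(u)\big),$$
with the combination taken entrywise. The first $n$ entries are those of $G(u)$, so the old pairs of faces still have disjoint images under $\Phi G'$. The new pair has disjoint images by (4). Induction and Lemma 3(ii) give $\dim L=\infty$. □

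From now on, $E$ is a separable real Hilbert space, $T=I$, and $f=0$. Thus $\Omega=F(S)$, and (1) becomes $x_{n+1}\in\alpha_nx_n+(1-\alpha_n)Sx_n$.

The next lemma turns a sequence of decisions $v_1,v_2,\dots$ into a run. The decisions are stored in a component that converges weakly to zero, and motion in $E$ is paid for by shrinking that component. On $V=[0,1]^{\mathbb N}$, Lipschitz constants refer to the possibly infinite distance $|v-v'|_*=(\sum_k2^k|v_k-v_k'|^2)^{1/2}$.

**Lemma 5.** *Let $\alpha\in(0,1)$, and let $B\subset E$ be bounded, closed, and convex, with $0\in B$. Let $y_k:V\to B$ and $\phi_k:V\to[0,M]$ depend only on $v_1,\dots,v_k$. Put $y_0=0$, $\delta_k=y_k-y_{k-1}$, and $h_k=\phi_1+\dots+\phi_k$. Suppose that:*

*(a) $\|\delta_k\|\le M\phi_k$, and $\delta_k(v)=0$ whenever $h_{k-1}(v)\ge M$;*

*(b) $y_k$ is $M$-Lipschitz and $\phi_k$ is $M2^{-k/3}$-Lipschitz;*

*(c) $\|\delta_k(v)-\delta_k(v')\|\le M\big(\phi_k(v)+\phi_k(v')+2^{-k/3}\big)|v-v'|_*$.*

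*Then, for every sufficiently large $k_0$, there are nonexpansive self-mappings $N_0,N_1$ of $E\oplus\ell_2$ and a point $x_1$ such that $Sx=[N_0x,N_1x]$ is admissible, $F(S)=B\times\{0\}$, and, for $\alpha_n\equiv\alpha$,*
$$L(x_1)=\Big\{\lim_ky_k(v):v\in V,\ v_k=0\text{ for }k<k_0\Big\}\times\{0\}.$$

*Proof.* The limits exist because (a) gives $\sum\|\delta_k\|\le2M^2$. Below, constants $C$ depend only on $M,B,\alpha$, and $o(1)$ tends to zero as $k_0\to\infty$, uniformly in all other variables.

(i) *Labels.* For $n\ge n_0:=2^{2^{k_0}}$, put $j=j(n)=\lfloor\log_2n\rfloor$, $k=k(n)=\lfloor\log_2j\rfloor$, and
$$\omega_n=4^{1-j}\min\{n-2^j,2^{j+1}-n\},\qquad\mu_n=\frac1{n(\log n)^{4/3}},\qquad\nu_n=\frac1{n(\log n)^{5/4}}.$$
The $\omega_n$ with a given $j$ sum to $1$, and so do the $2^{-k}\omega_n$ with a given $k$. Also $\omega_n\le4/n$, $|\omega_{n+1}-\omega_n|\le16/n^2$, and $\omega_n=0$ at powers of $2$.

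For a sequence $u=(u_j)$ in $[0,1]$, let $v_k=2^{-k}\sum_{2^k\le j<2^{k+1}}u_j$. Then $|v-v'|_*\le|u-u'|$, where $|\cdot|$ is the $\ell_2$ norm. Define
$$c(n,u)=2^{-k}\omega_n\phi_{k-1}(v),\qquad b(n,u)=2^{-k}\omega_n\delta_{k-1}(v),$$
$$Y(n,u)=y_{k_0-2}(v)+\sum_{n_0\le i<n}b(i,u).$$
Thus $Y(n,u)\in[y_{k-2}(v),y_{k-1}(v)]\subset B$. None of these quantities depends on $u_i$ for $i\ge j(n)$.

A *label* is a vector $q=(n^{1/3},u)$ with $n\ge n_0$ and
$$0\le u_j\le\sum\{\omega_i:n_0\le i<n,\ j(i)=j\}\quad\text{for all }j.$$
Fix $t\in\{0,1\}$, let $\mathbf 1_j$ be the $j$th unit vector, and put
$$q^+=\big((n+1)^{1/3},\,u+t\omega_n\mathbf 1_{j(n)}\big),\qquad a=1-\exp(-\nu_n-c(n,u)).$$
Then $q^+$ is a label, and $(\nu_n+c)/2\le a\le C/n$.

Let $q'=(m^{1/3},u')$ be a second label, with $m\ge n$, and mark its quantities by primes. Write
$$\theta=|q-q'|,\qquad\bar\theta=\min\{\theta,1\},\qquad\tau=m^{1/3}-n^{1/3}\le\theta,\qquad\underline a=\min\{a,a'\}.$$
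Since $(i+1)^{1/3}-i^{1/3}\ge i^{-2/3}/5$,
$$\sum_{n\le i<m}i^{-s}\le5n^{2/3-s}\tau\qquad(s\ge1).\tag{5}$$

For fixed $u$, each of $c(i,u)$, $b(i,u)$, $\nu_i$, and $\omega_i\mathbf 1_{j(i)}$ changes by at most $C/i^2$ from $i$ to $i+1$, while $Y(i,u)$ changes by at most $C/i$. First change $u$ to $u'$ at time $n$, using (b), (c), and $2^{-k}\le C/\log n$. Then change $n$ to $m$, using (5). This gives
$$|a-a'|\le C\mu_n\theta,\qquad\|Y-Y'\|\le C\theta,\qquad\|b-b'\|\le Ca\theta\ \text{ if }\theta\le1.\tag{6}$$
Moreover, $\nu_n\le(m/n)^2\nu_m$ and $\underline a\ge\nu_m/2$, so
$$\mu_n\le o(1)(1+\tau)^6\underline a.\tag{7}$$

(ii) *Storing a label.* Let $\xi_0$ be a standard Gaussian variable and $\xi_1,\xi_2,\dots$ uniform random signs, all independent. Identify the complex $L^2$ space that they generate, regarded as a real Hilbert space, with $\ell_2$. Put $e(q)=\exp(\mathrm i\,q\cdot\xi)$. These are unit vectors, and
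$$g:=\langle e(q),e(q')\rangle=e^{-\tau^2/2}\psi(u-u'),\qquad\psi(u)=\prod_j\cos u_j.$$
Consequently, $e(q)\rightharpoonup0$ along any sequence of labels with $n\to\infty$. Since $|u_j-u_j'|\le1$ and $\|e(q)-e(q')\|\le\theta$,
$$\max\{0,1-\theta^2/2\}\le g\le e^{-\theta^2/2}.\tag{8}$$

With $g^+=\langle e(q^+),e(q'^+)\rangle$, we claim that
$$g|a-a'|\le o(1)\underline a\bar\theta,\qquad g-g^+\le o(1)\underline a\bar\theta^2.\tag{9}$$
The first estimate follows from (6)–(8). For the second, passing to successors does not increase $\tau$, and by (5) it changes $u-u'$ by a vector $\eta$ with $|\eta|\le C\mu_n\tau$. Using $2-2\psi(u)=\|e(0,u)-1\|^2$, we get
$$g-g^+\le e^{-\tau^2/2}(2\bar\theta|\eta|+|\eta|^2)\le C\mu_ne^{-\tau^2/2}(\bar\theta\tau+\tau^2).$$
Now (7) proves the claim.

We also have
$$\|e(q^+)-e(q)\|\le Cn^{-2/3},\qquad\|e(q^+)-e(q)-e(q'^+)+e(q')\|\le Cn^{-2/3}\theta.\tag{10}$$
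Indeed, $\zeta=q^+-q$ satisfies $|\zeta|\le Cn^{-2/3}$, and $|\zeta-\zeta'|\le C\tau/n$ by (5). The moment bound $\mathbb E(\zeta\cdot\xi)^4\le3|\zeta|^4$ and the Cauchy–Schwarz inequality give $\|(e(\zeta)-1)(e(q)-e(q'))\|\le\sqrt3|\zeta|\theta$.

(iii) *Contraction of the stored component.* For $\rho,\rho'\ge0$, put
$$z=\rho e(q),\qquad z^+=(1-a)\rho e(q^+),\qquad\Delta z=z^+-z,$$
and likewise with primes. Let $\sigma=\|z-z'\|$, and define
$$\mathcal E=\begin{cases}a\sigma^2,&\theta\le1,\\ a\rho^2+a'\rho'^2,&\theta>1.\end{cases}$$
We show that, for large $k_0$,
$$\|z^+-z'^+\|^2\le\sigma^2-\tfrac14\mathcal E,\qquad\|\Delta z-\Delta z'\|^2\le o(1)\mathcal E.\tag{11}$$

Suppose that $\theta\le1$. Then $g\ge1/2$ and $1-g\ge\theta^2/3$. From $\sigma^2=g(\rho-\rho')^2+(1-g)(\rho^2+\rho'^2)$ we obtain
$$\theta\max\{\rho,\rho'\}\le\sqrt3\,\sigma.\tag{12}$$
By (9), the vectors $\tilde z=(1-a)z$ and $\tilde z'=(1-a')z'$ satisfy
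$$\|\tilde z-\tilde z'\|\le(1-a)\sigma+|a-a'|\rho'\le(1-a/2)\sigma.$$
Therefore
$$\|z^+-z'^+\|^2=\|\tilde z-\tilde z'\|^2+2\|\tilde z\|\|\tilde z'\|(g-g^+)\le(1-a/4)\sigma^2.$$
Since $\Delta z=-az+\|\tilde z\|(e(q^+)-e(q))$, estimates (9), (10), and (12) give $\|\Delta z-\Delta z'\|\le C(a+n^{-2/3})\sigma$. This proves (11), because $a^2+n^{-4/3}\le o(1)a$.

Suppose that $\theta>1$. By (8) and (9),
$$g-(1-a)(1-a')g^+\le(a+a')g+o(1)\underline a\le(2e^{-1/2}+o(1))\underline a\le\tfrac32\underline a.$$
Hence
$$\|z^+-z'^+\|^2-\sigma^2\le-(2-o(1))\mathcal E+3\underline a\rho\rho'\le-\tfrac14\mathcal E.$$
Also $\|\Delta z\|^2\le C(a^2+n^{-4/3})\rho^2\le o(1)a\rho^2$, and similarly with primes. Thus (11) holds again.

(iv) *States.* Let $R$ be large and $\rho_0=e^{-2M}/2$. A *state* is a point $x=(y,Rz)$, with $z=\rho e(q)$, of one of two kinds.

- A *main* state has $y=Y(n,u)$ and $0\le\rho\le1$, with $\rho\ge\rho_0$ if $b(n,u)\ne0$. Put $\Delta y=b(n,u)$.
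- An *auxiliary* state has $y\in B$ and $0\le\rho\le\rho_0/2$. Put $\Delta y=0$.

Write $\Delta x=(\Delta y,R\Delta z)$ and $\kappa=2/(1-\alpha)$. For any two states,
$$W:=2\langle y-y',\Delta y-\Delta y'\rangle+\kappa\|\Delta y-\Delta y'\|^2\le C\mathcal E.\tag{13}$$
To see this, we may assume that $\Delta y$ or $\Delta y'$ is nonzero. Note that $\|\Delta y\|\le Ca\rho^2$ for every state. There are three cases.

- If $\theta>1$, use $W\le C(\|\Delta y\|+\|\Delta y'\|)$.
- If $\theta\le1$ and both states are main, then $W\le Ca\theta^2$ by (6), and $\theta\le C\sigma$ by (12).
- If $\theta\le1$ and one state is auxiliary, then $W\le Ca$ by (9), and $\sigma\ge|\rho-\rho'|\ge\rho_0/2$.

By (11) and (13), for large $k_0$ and $R$,
$$\begin{aligned}&\|x+\kappa\Delta x-x'-\kappa\Delta x'\|^2-\|x-x'\|^2\\&\quad=\kappa\Big[W+R^2\big(\|z^+-z'^+\|^2-\sigma^2+(\kappa-1)\|\Delta z-\Delta z'\|^2\big)\Big]\le\kappa(C-R^2/8)\mathcal E\le0.\end{aligned}$$
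So $x\mapsto x+\kappa\Delta x$ is well defined and nonexpansive on the set of states. For each $t\in\{0,1\}$, Kirszbraun's theorem extends it to a nonexpansive self-mapping $U_t$ of $E\oplus\ell_2$.

(v) *The mapping $S$.* Let $K$ be the closed convex cone generated by the vectors $e(q)$, over all labels $q$, and let $P=P_{B\times K}$. Put $N_t=(P+U_t)/2$ and $Sx=[N_0x,N_1x]$. Then $S$ is nonexpansive, and on states
$$\alpha x+(1-\alpha)N_tx=x+\Delta x.\tag{14}$$
The auxiliary states with $\rho=0$ show that $Sp=\{p\}$ on $B\times\{0\}$.

Conversely, let $p=(y,w)\in Sp$. The vectors $Pp,U_0p,U_1p$ have norm at most $\|p\|$. By strict convexity, $p=Pp$ and $p=N_tp$ for at least one $t$. Compare $p$ with the auxiliary state $(y,R\rho e(q))$ under the nonexpansive mapping in (14), and let $\rho\downarrow0$. This gives
$$\langle e(q),w\rangle\le(1-a)\langle e(q^+),w\rangle.$$
Iteration and weak convergence to zero show that $\langle e(q),w\rangle\le0$ for every label. Since $w\in K$, we get $w=0$. Thus $F(S)=B\times\{0\}$.

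(vi) *The runs.* Let $x_1$ be the main state with $n=n_0$, $u=0$, and $\rho=1$. By (14), the possible successors of a main state are
$$\Big(Y(n+1,u),\ R(1-a)\rho\,e\big((n+1)^{1/3},u\big)\big(1-s+se^{\mathrm i\omega_n\xi_j}\big)\Big),\qquad0\le s\le1.$$
Because $\xi_j=\pm1$, the last factor equals $\vartheta e^{\mathrm i\omega\xi_j}$, where $\cos(\omega_n/2)\le\vartheta\le1$ and $\omega$ ranges over all of $[0,\omega_n]$. So one step adds an arbitrary $\omega\in[0,\omega_n]$ to $u_j$ and multiplies $\rho$ by $(1-a)\vartheta$.

For large $k_0$, $\prod_{n\ge n_0}e^{-\nu_n}\cos(\omega_n/2)\ge1/2$. Hence $\rho\ge\frac12e^{-h_{k-1}(v)}$ along a run. If $b(n,u)\ne0$, then $h_{k-1}(v)<2M$ by (a), so $\rho\ge\rho_0$. By induction, every iterate is a main state.

The final values $u_j$, for $j\ge2^{k_0}$, can be prescribed independently in $[0,1]$, and hence so can the $v_k$ for $k\ge k_0$. The first component of the iterates converges to $\lim y_k(v)$, and the second converges weakly to zero. □

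**Theorem 3.** *Let $A\subset E$ be nonempty and of finite inner diameter. Suppose that $A$ is a countable union of analytic star-shaped sets and rectifiable curves. Let $B\supseteq A$ be bounded, closed, and convex, and let $\alpha_n\equiv\alpha\in(0,1)$. Then there are an admissible mapping $S$ of $E\oplus\ell_2$, whose values are segments, and a point $x_1$ such that*
$$\Omega=B\times\{0\},\qquad L(x_1)=A\times\{0\}.$$

*Proof.* (i) *Coding the set.* Translate so that $0\in A$, and cut the rectifiable curves into pieces of length at most $1$. Since the inner diameter is finite, we can write
$$A=\bigcup_{i\ge1}\Big(\Gamma_i([0,1])\cup\big(\Gamma_i(1)+A_i\big)\Big).$$
Here the curves $\Gamma_i$ start at $0$ and have a common Lipschitz constant. The sets $A_i$ are analytic, uniformly bounded, and star-shaped about $0$. We list each pair $(\Gamma_i,A_i)$ infinitely often.

Place a copy of $A_i$ in the $i$th coordinate of $\ell_1(E)$. The union of these copies is bounded and analytic. It is therefore the projection of a bounded closed set $Z\subset\ell_1(E)\times\ell_2$. Indeed, $s\mapsto\sum_j2^{-j}e_{j,s(j)}$, with orthonormal vectors $e_{j,l}$, embeds $\mathbb N^{\mathbb N}$ as a bounded closed set, and we take the graph of a continuous parametrization. Write $\zeta^{(i)}$ for the $i$th $E$-coordinate of $\zeta$. Then $\{\zeta^{(i)}:\zeta\in Z\}=A_i$.

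Let $z_0,z_1,\dots$ be dense in $Z$. Choose $Ck$-Lipschitz polygonal curves $g_k:[0,1]\to\operatorname{conv}Z$ that pass through $z_1,\dots,z_k$ and equal $z_0$ on $\{0\}\cup[1/2,1]$. Let $\Lambda=\operatorname{diam}Z$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,\Lambda+4]$ and to $0$ on $[\Lambda+5,\infty)$. With $\zeta_0=z_0$, define
$$\zeta_k=g_k(v_k),\qquad t_k=(6v_k-3)_+,\qquad\phi_k=t_k+\|\zeta_k-\zeta_{k-1}\|+\operatorname{dist}(\zeta_k,Z),$$
$$s_k=(t_k-1-2h_{k-1})_+,\qquad y_k=\sum_{i\le k}\Big[\Gamma_i(\min\{s_i,1\})+(s_i-1)_+\chi(h_k)\zeta_k^{(i)}\Big].$$
We have $0\le s_k\le2$. If $s_k>0$, then $h_{k-1}<1<\phi_k\le h_k$. Hence at most one $s_i$ is nonzero, and $y_k\in\operatorname{conv}A\subseteq B$.

(ii) *The hypotheses of Lemma 5.* Since $k2^{-k/2}\le C2^{-k/3}$, the functions $\zeta_k$ and $\phi_k$ are $C2^{-k/3}$-Lipschitz. They are also uniformly bounded. Thus $h_k$ and $s_k$ are uniformly Lipschitz. So is $y_k$, because only two summands matter when two points of $V$ are compared. This proves (b).

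If $s_k(v)>0$, then $\phi_k(v)>1$. The bound in (a) is then immediate, and (c) follows from (b) for every pair containing $v$. Where $s_k=0$,
$$\delta_k=\sum_{i<k}(s_i-1)_+\Big[\chi(h_k)(\zeta_k-\zeta_{k-1})+\phi_k\,\zeta_{k-1}\int_0^1\chi'(h_{k-1}+t\phi_k)\,dt\Big]^{(i)}.$$
Each of the two products has one factor, $\zeta_k-\zeta_{k-1}$ or $\phi_k$, that is bounded by $\phi_k$ and is $C2^{-k/3}$-Lipschitz. The other factors are uniformly bounded and uniformly Lipschitz. This gives (c) and the bound in (a). Finally, $\delta_k=0$ when $h_{k-1}\ge\Lambda+5$.

(iii) *Every limit lies in $A$.* This is clear unless some $s_i>1$. In that case, if $\sum\phi_k=\infty$, the limit is $\Gamma_i(1)$. If $\sum\phi_k<\infty$, then $\zeta_k$ converges to some $\zeta\in Z$. The limit is then $\Gamma_i(1)+t\zeta^{(i)}$ with $0\le t\le1$, which lies in $\Gamma_i(1)+A_i$.

(iv) *Every point of $A$ is a limit.* Since the pairs are repeated, it suffices to consider $i\ge k_0$. Taking $v_i\in[1/2,1]$ and all other $v_k=0$ gives every point of $\Gamma_i([0,1])$.

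Now fix $\zeta\in Z$. Take $v_k=0$ for $k<i$ and $v_i=1$, so that $s_i=2$ and $h_i=3$. Choose a sequence of points $z_l$ that starts at $z_0$, converges to $\zeta$, and has total variation at most $\Lambda+1$. With $v_k\in[0,1/2]$ for $k>i$, let $\zeta_k$ follow this sequence, waiting at each point until the next lies on $g_k$. Then $h_k\le\Lambda+4$ for all $k$, and $y_k\to\Gamma_i(1)+\zeta^{(i)}$.

Lemma 5 now gives the result. □

**Theorem 4.** *Let $A\subset E$ be nonempty, and suppose that its inner distance is finite and makes it compact. For every admissible sequence of weights, $A\times\{0\}=L(x_1)$ for some admissible data in $E\oplus\ell_2$ for which all runs from $x_1$ converge strongly. If $A\subset\mathbb R^m$ is a Lipschitz image of $[0,1]^k$, the ambient space can be $\mathbb R^{m+k+1}$.*

*Proof.* (i) We first write $A=\varphi(K)$, with $K\subset\ell_2$ compact and convex and $\varphi$ Lipschitz. Let $\Lambda$ be the inner diameter. Choose finite $2^{-k}\Lambda$-nets $A_k$ for the inner distance, with $A_0$ a single point. Join each point of $A_{k+1}$ to a nearest point of $A_k$ by an abstract edge of length $2^{-k}\Lambda$. The completed tree $\mathcal T$ is compact and has a $1$-Lipschitz mapping onto $A$.

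Place the edges in mutually orthogonal directions of $\ell_2$. This embedding is bi-Lipschitz, because the length of an arc is at most six times its longest intersection with an edge. Complete $\mathbb R$-trees are hyperconvex [16], so the inverse extends to a Lipschitz mapping from the compact closed convex hull $K$ onto $\mathcal T$. For the last assertion of the theorem, take instead $K=[0,1]^k$ and replace $\ell_2$ by $\mathbb R^k$ below.

(ii) Translate so that $0\in K$ and $\varphi(0)=0$. Put
$$\theta_2=1,\qquad\theta_{n+1}=\alpha_n\theta_n,\qquad\kappa=1-\prod_{n\ge2}\big(1-(1-\alpha_n)\theta_n^2\big)>0.$$
Extend $\varphi/\kappa$ to a Lipschitz mapping $\psi$ on $\ell_2$ with bounded support. After dilating $K$, we may assume that $\psi$ is $\frac12$-Lipschitz. Let $B$ be a closed ball containing its range.

On $D=B\times\ell_2\times[0,\infty)$, with $\theta=\min\{t/h,1\}$, define
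$$S(y,z,t)=\big\{(1-\theta^2)y+\theta^2\psi(z/\theta)\big\}\times\frac{\alpha_1(t/h-1)_+}{(1-\alpha_1)^2}K\times\{0\}.$$
The first entry is $y$ when $t=0$. Along a segment in $D$, the speed of $S$ in the metric $H$ is at most
$$(1-\theta^2)\|\dot y\|+\tfrac12\theta\|\dot z\|+C\theta|\dot t|/h,$$
where $C$ does not depend on $h$. For $h\ge2C$, the inequality $(1-\theta^2)^2+\theta^2/2\le1$ shows that $S$ is nonexpansive. Its fixed points are the points $(y,0,0)$, and its values there are singletons.

From $x_1=(0,0,h/\alpha_1)$, the possible second iterates are $(0,u,h)$ with $u\in K$. Afterwards $x_n=(y_n,\theta_nu,\theta_nh)$, where
$$y_{n+1}=y_n+(1-\alpha_n)\theta_n^2(\psi(u)-y_n).$$
Hence $x_n\to(\kappa\psi(u),0,0)=(\varphi(u),0,0)$. □

**Corollary 1.** *A nonempty locally star-shaped set $A\subset E$ is isometric to $L(x_1)$, for some admissible data in a complete CAT(0) space, if and only if it is analytic and has finite inner diameter. In particular, a nonempty open set occurs exactly when its inner diameter is finite, and a star-shaped set occurs exactly when it is bounded and analytic.*

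*Proof.* If $A$ occurs, it is bounded and analytic by Theorem 1(i). A star-shaped neighborhood of the point $o$ has finite inner diameter. By Theorem 1(ii), all points of $A$ are joined to this neighborhood by curves of uniformly bounded length.

Conversely, cover $A$ by countably many relatively open sets, each contained in a star-shaped subset of $A$. Joining each of them to the corresponding center gives analytic star-shaped sets whose union is $A$. Apply Theorem 3. □

**Corollary 2.** *An arc in $\mathbb R^m$ occurs as $L(x_1)$, for admissible data with all runs from $x_1$ strongly convergent, if and only if it is rectifiable. In that case it occurs in $\mathbb R^{m+2}$.*

*Proof.* Apply Theorems 2(ii) and 4. □

**Remark 1.** Building an orbit and extending the mapping by Kirszbraun's theorem goes back to [4]. The Gaussian factor in $e(q)$ and the cone argument in step (v) of Lemma 5 are adapted from [7]. The random signs are added here so that every convex combination of the two choices is again a state, which allows all runs to be controlled at once. Trees of nets, as in Theorem 4, are a familiar tool for parametrizing length spaces; compare [17].

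## 4. Examples

By Theorem 2, no finite-dimensional instance has a noncompact set of limits. The results are therefore illustrated by exact examples.

Let $B$ be the closed unit disc in $\mathbb R^2$, and let $\alpha_n=\beta_n=\gamma_n=1/3$. By Theorem 3, the solution set can be $B$ while $L(x_1)$ is the open disc. Then no run maximizes the first coordinate of the limit, although $\mathcal R$ is compact. In particular, $\Phi$ is discontinuous. The first two coordinates of $x_n$ converge along every run, but there is no rate common to all runs, even though the data and $x_1$ are fixed.

Next, add to the open disc an analytic non-Borel subset of the unit circle; such subsets exist by Souslin's theorem [13]. The resulting set is convex and analytic, so it too is a set $L(x_1)$. Thus "analytic" in Theorem 1 cannot be improved to "Borel."

Table 1: Which sets occur as $L(x_1)$.

| Set | Occurs | Occurs with all runs strongly convergent | Reason |
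|---|---|---|---|
| Two points | No | No | Theorem 1 |
| Topologist's sine curve | No | No | Theorem 1 |
| Koch curve | No | No | Theorem 1(ii) |
| Bounded domain of infinite inner diameter | No | No | Corollary 1 |
| Open disc | Yes | No | Theorems 2 and 3 |
| Cone over the Cantor set | Yes | No | Theorems 2 and 3 |
| Circle or Sierpiński carpet | Yes | Yes | Theorem 4 |

**Remark 2.**

(i) Corollary 1 is a characterization among locally star-shaped sets. A characterization among all sets is not obtained here.

(ii) Theorem 3 is proved for constant $\alpha_n$. Theorems 1, 2, and 4 hold for all admissible parameters.
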